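# Optimal Quantile Regret in Risk-Averse Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-averse learner with infinitely many arms pays for exploration twice: it pulls poor arms, and it makes its own rewards more variable. Gokhale, Mittal and Agarwal showed that, given a quantile level $\rho$, mean-variance quantile regret $O(T^{-\alpha})$ is attainable for every $\alpha<1/3$. We determine, up to universal constants, every regret bound that one algorithm can guarantee at all levels $\rho\le 1/2$ simultaneously. In particular, regret $O(\varphi(\rho)T^{-1/3})$ is attainable without knowing $\rho$ if and only if $\int d\rho/(\rho\varphi(\rho))^2$ is finite. When $\rho\in(0,1)$ is known, the minimax regret for large $T$ has order $(1-\rho)^{4/3}(\rho T)^{-1/3}$. Finally, for a fixed arm distribution, the constant in front of $T^{-1/3}$ can be made arbitrarily small, but no algorithm achieves $o(T^{-1/3})$ on every arm distribution.

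## 1 Introduction

In finance and medicine, the variability of outcomes matters along with their average. The mean-variance criterion expresses this by charging a learner for the variance of the rewards it collects. Sani et al. [2] brought the criterion to multi-armed bandits and obtained regret $O(KT^{-1/3})$ for $K$ arms. Vakili and Zhao [3] showed that the exponent is optimal in the worst case.

When there are too many arms to try them all, the best arm is no longer a reasonable benchmark. Roy Chaudhuri and Kalyanakrishnan [4] compete instead with a quantile of the arm distribution. Gokhale et al. [1] combined the two ideas. Their Theorem 1 states that the algorithm ExpExpSS, which is told the level $\rho$, has expected quantile regret $O(T^{-\alpha})$ for $\alpha<1/3$.

That theorem leaves three questions open:

1. What can be guaranteed if no level is chosen in advance?
2. How does the optimal regret depend on the level?
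3. Can the rate $T^{-1/3}$ be beaten when the arm distribution stays fixed as $T$ grows? It can for finitely many arms with a unique best arm [3].

In this paper, we answer these questions in Theorems 1, 2 and 3, each with a matching lower bound. We first state the problem and describe the algorithms. We then present the guarantees and compare them with related work. The proofs are in the appendices.

## 2 Notation

This section fixes the model, which is that of [1].

An arm is a distribution on $[0,1]$. Arms are drawn independently from an unknown distribution $P$, called the *reservoir*, on which we make no assumptions. An arm $i$ with mean $\mu_i$ and variance $\sigma_i^2$ has mean-variance

$$MV_i=\sigma_i^2-\gamma\mu_i, \tag{2.1}$$

where $\gamma\ge0$ is the risk tolerance. Throughout, $a=1+\gamma$.

An algorithm knows $\gamma$ and the horizon $T$, and may randomise. In round $t$ it pulls an old or a fresh arm $I_t$ and receives a reward $Z_t$. With $\hat\mu_T=\frac1T\sum_tZ_t$, its empirical mean-variance is

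$$\widehat{MV}_T=\frac1T\sum_{t=1}^T(Z_t-\hat\mu_T)^2-\gamma\hat\mu_T. \tag{2.2}$$

We write $x\asymp y$ when $x/y$ lies between two positive constants. These constants are universal unless stated otherwise.

## 3 Problem Statement

Let $q_\rho=\inf\{x:P(MV\le x)\ge\rho\}$. The quantile regret and its minimax value are

$$R_{\rho,T}=\widehat{MV}_T-q_\rho,\qquad R^*(\rho,T)=\inf_{\text{algorithms}}\ \sup_P\,E[R_{\rho,T}]. \tag{3.1}$$

The regret is non-increasing in $\rho$ and never exceeds $a$.

A *target* is a non-increasing function $r:(0,1]\to(0,a]$ that is constant on $[1/2,1]$. It specifies the regret we ask for at each level, treating all levels above the median like the median. The value $a$ asks for nothing, so the relevant levels are $D=\{\rho:r(\rho)<a\}$. Define

$$\Phi_1(r)=\int_D\frac{d\rho}{\rho^2r(\rho)^2},\qquad \Phi_2(r)=\sup_{\rho\in D}\frac{a^2}{\rho\, r(\rho)},\qquad \Phi=\Phi_1+\Phi_2, \tag{3.2}$$

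with $\Phi=0$ if $D$ is empty. Our main goal is to decide which targets a single algorithm can meet.

## 4 Proposed Algorithms

In this section, we describe one subroutine and three algorithms.

A *step* on an arm consists of two pulls, with rewards $X$ and $X'$. It produces the loss

$$Y=\frac1a\left(\frac{(X-X')^2}{2}-\gamma\,\frac{X+X'}2+\gamma\right)\in[0,1]. \tag{4.1}$$

On arm $i$, the expected loss is $\ell_i=(MV_i+\gamma)/a$.

### 4.1 Race

Race plays almost greedily on a pool of fresh arms. The pool may also contain a *champion* $c$ found earlier, which receives a larger credit so that bad luck does not displace it.

```
Algorithm 1: Race(K, M, c, h)
pool ← K fresh arms with credit h_i = 1, and c (if any) with credit h
n_i ← 0 and S_i ← 0 for every arm in the pool
repeat M times
    i ← arm minimising (S_i − h_i)/n_i      (this index is −∞ if n_i = 0)
    take a step on i, with loss Y;  S_i ← S_i + Y;  n_i ← n_i + 1
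return arm i with probability n_i/M
```

### 4.2 StagedRace

This algorithm turns a target $r$ into a sequence of races with fewer arms and higher precision. For $j\ge0$, let $D_j=\{\rho:r(\rho)\le a2^{-j-2}\}$. If $D_0$ is empty, the algorithm plays arbitrarily. Otherwise, let $J$ be the largest $j$ with $D_j\ne\emptyset$. For $j\le J$, put

$$k_j=\sup_{\rho\in D_j}\frac1\rho,\qquad K_j=2^{\lceil\log_2(2^jk_j)\rceil},\qquad M_j=2^jK_j. \tag{4.2}$$

An index $j$ is *kept* if $K_j>K_{j'}$ for all $j<j'\le J$. In particular, $J$ is kept.

```
Algorithm 2: StagedRace(r)
c ← none
for each kept j, in increasing order
    c ← Race(K_j, M_j, c, K_j)
pull c until round T
```

### 4.3 LocalDuel

The remaining two algorithms are intended for large $T$ and begin with a cheap *screening*. Let $k=\lceil T^{1/4}\rceil$ and $\omega=T^{-1/10}$. Take $k$ steps on each of $k$ fresh arms, and let $i_0$ have the smallest average loss. The *shortlist* $\mathcal S$ consists of the arms whose average loss is within $2\omega$ of that of $i_0$.

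LocalDuel handles levels $\rho=1-\eta$ with $\eta\le1/20$. It compares only arms with similar means, so its exploration adds little variance.

```
Algorithm 3: LocalDuel(η)
screen;  if |𝒮| < (1 − 2η)k, pull i_0 until round T
sort 𝒮 by average reward
cut it into m consecutive blocks of size ⌈4ηk⌉, dropping the remainder
choose uniformly one of the ⌈m/2⌉ blocks with smallest range of average rewards
c ← a uniform arm of this block;  n ← a²(T/η)^(2/3)
for j = 1, ..., ⌈log₂ n⌉
    draw c' uniformly from the block;  take 2^j steps on each of c and c'
    replace each loss Y by an independent Bernoulli(Y) variable
    c ← the arm with fewer ones (a fair coin breaks ties)
pull c until round T
```

### 4.4 ScreenRace

This algorithm uses the screening to find a champion. It has a parameter $\beta>0$ and does not use $\rho$.

```
Algorithm 4: ScreenRace(β)
screen;  c ← the earliest drawn arm of 𝒮
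c ← Race(⌈β² T^(1/3)⌉, ⌈β T^(2/3)⌉, c, T^(1/3)/β)
pull c until round T
```

## 5 Theoretical Analysis

This section states the guarantees. The main theorem says that one inequality decides whether a target can be met.

**Theorem 1.** *There are universal constants $c_0>0$ and $T_0$ such that the following holds for every $\gamma\ge0$ and every target $r$.*

*(a) If*

$$\Phi(r)\le T\,r(1), \tag{5.1}$$

*then StagedRace satisfies $E[R_{\rho,T}]\le 200\,r(\rho)$ for every reservoir and every $\rho\in(0,1]$.*

*(b) If (5.1) fails and $T\ge T_0$, then every algorithm has $E[R_{\rho,T}]>c_0\,r(\rho)$ for some reservoir and some $\rho\in D\cap(0,1/2]$.*

The quantity $Tr(1)$ measures the exploration that the target allows, and $\Phi_1$ adds up the exploration that the different levels need. For fixed $\gamma$, the term $\Phi_2$ is at most a constant times $\Phi_1$. It is included so that the constants do not depend on $\gamma$.

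**Corollary 1.** *Fix $\gamma$.*

*(a) Let $\varphi:(0,1]\to[1,\infty)$ be non-increasing, and constant on $[1/2,1]$. Regret $O(\varphi(\rho)T^{-1/3})$, uniformly in $P$, $\rho$ and $T$, is attainable without knowing $\rho$ if and only if*

$$\int_0^1\frac{d\rho}{\rho^2\varphi(\rho)^2}<\infty. \tag{5.2}$$

*(b) The smallest factor $L$ for which one algorithm has $\sup_PE[R_{\rho,T}]\le L\,R^*(\rho,T)$ at all $\rho\le1/2$ is $\Theta(T^{1/12})$.*

For example, regret $O\big(\rho^{-1/2}\log^{s}(e/\rho)\,T^{-1/3}\big)$ is attainable at all levels at once exactly when $s>1/2$. This improves the rate in Theorem 1 of [1] and removes $\rho$ from the input. The proofs are in Appendix A.

**Theorem 2.** *(a) For $\gamma\ge0$, $\rho\le1/2$ and $T\ge T_0$,*

$$R^*(\rho,T)\asymp\min\left\{a,\ (\rho T)^{-1/3}+a(\rho T)^{-1/2}\right\}. \tag{5.3}$$

*(b) For $\gamma\ge0$, $\rho\in(0,1)$ and all $T$ beyond a threshold depending on $\gamma$ and $\rho$,*

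$$R^*(\rho,T)\asymp\frac{(1-\rho)^{4/3}}{(\rho T)^{1/3}}. \tag{5.4}$$

Part (a) covers the short horizons that motivate [1], where $T$ is comparable to $1/\rho$. The exponent $4/3$ in part (b) arises because it suffices to explore arms whose means differ by $O(1-\rho)$. The proof is in Appendix B.

Worst-case lower bounds may use a different reservoir for each horizon. Our last theorem holds the reservoir fixed.

**Theorem 3.** *Let $\gamma\ge0$.*

*(a) For every $\delta>0$, ScreenRace with $\beta=\delta/(7a)$ satisfies, for every reservoir and every $\rho\in(0,1)$,*

$$\limsup_{T\to\infty}T^{1/3}E[R_{\rho,T}]\le\delta. \tag{5.5}$$

*(b) For every $\rho\in(0,1)$ and every sequence of algorithms, one for each horizon, there is a single reservoir on which $\limsup_{T\to\infty} T^{1/3}E[R_{\rho,T}]>0$.*

Thus (5.5) is attainable for every $\delta>0$ but not for $\delta=0$. The proof is in Appendix C.

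## 6 Related Works

In this section, we discuss the closest results and the ideas we borrow.

### 6.1 Risk-Aversion

Sani et al. [2] introduced the problem and the explore-then-commit algorithm ExpExp. They also suggested replacing its uniform exploration by an adaptive rule. Our Lemma 1 is a version of their comparison of regret with pseudo-regret, in expectation and with no dependence on the number of arms. ExpExpSS [1] runs ExpExp on a subsample whose size depends on $\rho$.

Vakili and Zhao [3] proved a worst-case lower bound of order $T^{-1/3}$, and regret $O(\log T/T)$ on each fixed finite instance with a unique best arm. Our lower bounds start from the difficulty identified in [2, 3]: arms with nearly equal mean-variance but different means are costly to mix. Theorem 3(b) shows that the fast fixed-instance rate does not extend to general reservoirs.

### 6.2 Infinite-Armed

For risk-neutral rewards, [4] introduced quantile regret. Zhu and Nowak [5] showed that an unknown fraction of optimal arms cannot be adapted to for free, and found the Pareto-optimal exponents. Describing a whole set of attainable regret guarantees follows Lattimore [6]. For a known fraction $\rho$ of optimal arms, Ji et al. [7] recently obtained the minimax per-round regret $(1-\rho)(\rho T)^{-1/2}$. Equation (5.4) shows that risk aversion changes all three exponents. Pure-exploration guarantees that adapt to the level, up to polylogarithmic factors, appear in [8, 9]. Condition (5.2) is sensitive to such factors. We know of no earlier mean-variance result that treats all levels together.

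Several ingredients come from this literature:

- An index with a $1/n$ bonus was studied by Cowan and Katehakis [10].
- The analysis of greedy play on many arms through crossing probabilities follows Bayati et al. [11].
- Passing on an arm drawn from the empirical play frequencies appears in [12, 5, 7].
- The duel loop of LocalDuel and its two recursions are adapted from Section 5 of [7]. The restriction to a block of similar means is specific to our problem.

## 7 Conclusion

We have characterised the attainable mean-variance quantile regret when the level is unknown, when it is known, and when the reservoir is fixed. The constants were not optimised, and those in the lower bounds are far from practical. Theorem 1 does not distinguish between levels above the median. Extending it to them, so that it contains (5.4), remains open.

## A Proof of Theorem 1

For a given level $\rho$, put $q=(q_\rho+\gamma)/a\ge0$ and $g_i=(\ell_i-q)_+$. An arm is *bad* if $g_i>0$ and *good* otherwise. A fresh arm is good with probability at least $\rho$. The *gap* of an arm is $MV_i-q_\rho$.

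### A.1 Preliminary Lemmas

Let $\bar\mu=\frac1T\sum_t\mu_{I_t}$, and define the pseudo-regret

$$\tilde R_\rho=\frac1T\sum_t(MV_{I_t}-q_\rho)+\frac1T\sum_t(\mu_{I_t}-\bar\mu)^2. \tag{A.1}$$

Replacing $\bar\mu$ by any other number can only increase the second sum.

**Lemma 1.** *For every algorithm, $|E[R_{\rho,T}]-E[\tilde R_\rho]|\le T^{-1/2}$.*

*Proof.* Given the arms, the variables $e_t=Z_t-\mu_{I_t}$ are martingale differences with conditional variance $\sigma_{I_t}^2\le1/4$. Let $\bar e$ be their average. The empirical variance of the rewards equals

$$\frac1T\sum_t(\mu_{I_t}-\bar\mu)^2+\frac1T\sum_te_t^2+\frac2T\sum_t\mu_{I_t}e_t-\bar e^2-2\bar\mu\bar e.$$

Hence $E[R_{\rho,T}-\tilde R_\rho]=-E[\bar e^2]-E[(2\bar\mu-1)\bar e]$. Now use $E[\bar e^2]\le1/(4T)$ and $|2\bar\mu-1|\le1$. ∎

**Lemma 2.** *If an algorithm pulls a single arm after round $\tau\le T/2$, then*

$$T\tilde R_\rho\le2a\sum_{t\le T}g_{I_t}+4\tau/a^2.$$

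*Proof.* We have $\mu_i+\ell_i=(\mu_i+\sigma_i^2+\gamma)/a$ and $0\le\mu_i+\sigma_i^2\le1$. So any two arms satisfy

$$|\mu_i-\mu_j|\le|\ell_i-\ell_j|+1/a. \tag{A.2}$$

It follows that $(\mu_i-\mu_j)^2\le|MV_i-MV_j|+4/a^2$. For $a\ge2$ this comes from squaring (A.2), and for $a<2$ the right side exceeds 1.

Let $c$ be the final arm. Since $\tau\le T-\tau$,

$$\sum_{t\le T}(\mu_{I_t}-\mu_c)^2\le\sum_{t\le\tau}\big(|MV_{I_t}-q_\rho|+|MV_c-q_\rho|\big)+\frac{4\tau}{a^2}\le\sum_{t\le T}|MV_{I_t}-q_\rho|+\frac{4\tau}{a^2}.$$

Insert this into (A.1) and use $x+|x|=2x_+$. ∎

**Lemma 3.** *Condition on the history before a call of Race$(K,M,c,h)$ and on the arms drawn so far. The output $o$ satisfies*

$$E[g_o]\le\min\left\{\frac2{\rho K},\ g_c+\frac1{8h}\right\}+\frac{2K+(h+1)\mathbf 1\{c\text{ is bad}\}}M. \tag{A.3}$$

*If there is no champion, the terms involving $c$ or $h$ are dropped. The expected sum of $g$ over the $M$ steps is $M\,E[g_o]$.*

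*Proof.* The last claim follows from the way $o$ is drawn.

Generate all losses in advance, and let $S_i(n)$ be the sum of the first $n$ losses of arm $i$ in this race. Put

$$\theta_i=\sup_{n\ge1}\frac{S_i(n)-h_i}n,\qquad\theta=\min_i\theta_i\le1.$$

The smallest index never exceeds $\theta$. So if arm $i$ is chosen after it has had $n\ge0$ steps, then $S_i(n)\le h_i+n\theta$. Applying this at its last step, its final count $n_i$ satisfies

$$S_i(n_i)-n_iq\le h_i+1+n_i(\theta-q)_+.$$

This also holds if $n_i=0$. Given the pool, Wald's identity gives $E[S_i(n_i)]=\ell_iE[n_i]$. Summing over the bad arms, we obtain

$$M\,E[g_o]\le M\,E[(\theta-q)_+]+2K+(h+1)\mathbf 1\{c\text{ is bad}\}.$$

For $x>0$, Hoeffding's lemma shows that $\exp\big(8x(S_i(n)-n\ell_i-nx)\big)$ is a supermartingale. By Ville's inequality, $\Pr(\theta_i>\ell_i+x)\le e^{-8xh_i}$. Integrating this for the champion gives $E[(\theta-q)_+]\le g_c+1/(8h)$.

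For $x\le1$, each fresh arm independently has $\theta_i\le q+x$ with probability at least $\rho(1-e^{-8x})\ge\rho x/2$. Hence we also have $E[(\theta-q)_+]\le\int_0^1e^{-\rho Kx/2}dx\le2/(\rho K)$. ∎

### A.2 The Upper Bound

If $\rho\notin D_0$, then $R_{\rho,T}\le a<4r(\rho)$. So assume $\rho\in D_0$.

**Length of exploration.** The races use $\tau=2\sum_{j\text{ kept}}M_j$ rounds. Each $\rho'\in D_j$ has $1/\rho'\le\Phi_2r(\rho')/a^2\le2^{-j-2}\Phi_2/a$. Thus $K_j\le\Phi_2/(2a)$. The kept $K_j$ are distinct powers of two, and $2^J\le a/(4r(1))$. Therefore

$$\sum_{j\text{ kept}}K_j\le\frac{\Phi_2}a,\qquad\tau\le\frac{\Phi_2}{2r(1)}\le\frac T2. \tag{A.4}$$

Since $k_j\ge2$, we have $k_j\le2(k_j-1)=2\int_{D_j}u^{-2}du$. Also, $\sum_{j:u\in D_j}4^j\le a^2/(12r(u)^2)$. With $M_j\le2\cdot4^jk_j$, these give

$$\tau\le8\sum_j4^j\int_{D_j}\frac{du}{u^2}\le a^2\Phi_1\le a^2Tr(1). \tag{A.5}$$

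**Quality of the champions.** For kept $j$, let $u_j$ be the expected value of $g$ at the output of race $j$. Let $j^-$ be the previous kept index, if there is one. As $K_j\ge2^{j+1}$, Lemma 3 gives

$$u_j\le\frac2{\rho K_j}+4\cdot2^{-j},\qquad u_j\le u_{j^-}+4\cdot2^{-j}. \tag{A.6}$$

Let $l$ be the largest index with $\rho\in D_l$. Then $2^{-l}<8r(\rho)/a$, and $K_j\ge2^j/\rho$ for all $j\le l$.

For kept $j<l$, the first bound in (A.6) gives $M_ju_j\le6K_j$.

The first kept index $j\ge l$ has $K_j=\max_{j'\ge l}K_{j'}\ge2^l/\rho$. Apply the first bound there and the second bound at each later race. Every kept $j\ge l$, including $J$, then has

$$u_j\le2\cdot2^{-l}+4\sum_{j'\ge l}2^{-j'}=10\cdot2^{-l}\le80\,r(\rho)/a.$$

Adding over all rounds and using (A.4),

$$a\sum_tE[g_{I_t}]\le12\Phi_2+80Tr(\rho)\le92Tr(\rho).$$

Lemma 2 and (A.5) give $E[\tilde R_\rho]\le188r(\rho)$. Finally, $a^2/r(1)\le\Phi_2\le Tr(1)$ implies $T^{-1/2}\le r(1)$. Lemma 1 completes the proof of part (a). ∎

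### A.3 Hard Arms and an Information Inequality

Let $\nu(d,s)$ put masses $s/2-d$, $1-s$ and $s/2+d$ on the points $0$, $1/2$ and $1$. Its mean is $1/2+d$, and its mean-variance is $s/4-d^2-\gamma d-\gamma/2$. With $\Gamma=1/(32a)$, define for $u\in[0,1]$

$$s_u=\tfrac12+4\Gamma u(\Gamma u+\gamma)\in[\tfrac12,\tfrac58],\qquad\nu_u=\nu(\Gamma u,s_u). \tag{A.7}$$

All these arms have mean-variance $v=1/8-\gamma/2$, and all their masses are at least $7/32$.

For $\varepsilon\in[0,1/2]$, obtain $\nu_u^\varepsilon$ from $\nu_u$ by moving mass $\varepsilon/5$ from $0$ to $1/2$. Its density with respect to $\nu_u$ is $1+\varepsilon\xi$, where $\xi$ depends only on $u$, is centred under $\nu_u$, and satisfies $|\xi|\le1$. Moving mass $w$ lowers the mean-variance by $w/4+\Gamma uw+w^2/4+\gamma w/2$. Hence

$$MV(\nu_u^\varepsilon)-MV(\nu_u^{\varepsilon'})\ge a(\varepsilon'-\varepsilon)/20\qquad(\varepsilon'\ge\varepsilon). \tag{A.8}$$

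Give each arm a type, A or B, by a fair coin. All arms of type B have one fixed law. We compare two kinds of reservoir:

- Under $Q_0$, every arm of type A has law $\nu_u$.
- Under $Q_{p,\varepsilon}$, each arm of type A independently has law $\nu_u^\varepsilon$ with probability $p$, and law $\nu_u$ otherwise.

Number the arms in order of first use. Let $\mathcal F_t$ be generated by the types, the algorithm's random seed and the first $t$ rewards. Let $N(t)$ count the pulls of type A up to round $t$.

The next lemma shows that the same pulls cannot serve many pairs $(p,\varepsilon)$ at once. It is the source of the integral in (5.1).

**Lemma 4.** *Let $\zeta\le T$ be a stopping time and $\bar n=E_0[N(\zeta)]$. Let $\mathrm{KL}(p,\varepsilon)$ be the divergence $\mathrm{KL}(Q_0\|Q_{p,\varepsilon})$ on $\mathcal F_\zeta$.*

*(i) $\mathrm{KL}(p,\varepsilon)\le p\varepsilon^2\bar n$.*

*(ii) If the $p_j\le1$ are distinct powers of two, and so are the $\varepsilon_j\le1/2$, then*

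$$\sum_j\frac{\mathrm{KL}(p_j,\varepsilon_j)}{p_j\varepsilon_j^2}\le91\,\bar n.$$

*Proof.* For an arm $i$ of type A, let $n_i(t)$ count its pulls up to round $t$. Let $L_i(t)$ be the product of $1+\varepsilon\xi(Z_s)$ over these pulls, and let $W_i(t)$ be the sum of $\xi(Z_s)$. For arms of type B, set $n_i=W_i=0$ and $L_i=1$. Both $L_i$ and $W_i$ are $Q_0$-martingales. The likelihood ratio on $\mathcal F_\zeta$ is $\prod_i(1-p+pL_i(\zeta))$.

Let $\psi(x)=x-\log(1+x)$. For $x\ge-1/2$, we have $\psi(x)\le\min\{x^2,|x|\}$.

(i) By concavity, $-\log(1-p+pL)\le-p\log L$. Each pull of type A adds $E_0[\psi(\varepsilon\xi)]\le\varepsilon^2$ to $-\sum_iE_0[\log L_i]$.

(ii) Suppose $p\le1/2$. Since $E_0[L_i(\zeta)]=1$,

$$\mathrm{KL}(p,\varepsilon)=\sum_iE_0\big[\psi\big(p(L_i(\zeta)-1)\big)\big].$$

Let $t_i$ be the first time at which $L_i\ge2$, so that $L_i(t_i)\le3$.

On $\{t_i>\zeta\}$, the summand is at most $p^2(L_i(\zeta\wedge t_i)-1)^2$. The increments of $L_i$ up to $t_i$ have size at most $2\varepsilon$. So this part contributes at most $4p^2\varepsilon^2E_0[n_i(\zeta)]$.

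On $\{t_i\le\zeta\}$, the summand is at most $p(L_i(\zeta)+1)$. By optional stopping, this part contributes at most $4pQ_0(t_i\le\zeta)$. Since $\log L_i\le\varepsilon W_i$, the event forces $W_i^*:=\max_{t\le\zeta}|W_i(t)|\ge1/(2\varepsilon)$. Thus

$$\frac{\mathrm{KL}(p,\varepsilon)}{p\varepsilon^2}\le4p\bar n+4\sum_iE_0\big[\varepsilon^{-2}\mathbf 1\{\varepsilon^{-1}\le2W_i^*\}\big].$$

Sum this over the indices $j$ with $p_j\le1/2$. The first terms total at most $4\bar n$. For the second terms, note that $W_i^*$ does not depend on $j$, and

$$\sum_j\varepsilon_j^{-2}\mathbf 1\{\varepsilon_j^{-1}\le2W_i^*\}\le\tfrac{16}3(W_i^*)^2.$$

Doob's inequality gives $E_0[(W_i^*)^2]\le4E_0[n_i(\zeta)]$, so the second terms total at most $86\bar n$. A possible index with $p_j=1$ adds at most $\bar n$, by (i). ∎

### A.4 The Lower Bound

We first treat pseudo-regret. Put $\kappa=10^{-5}$ and $\lambda=10^{-2}$.

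**Lemma 5.** *Suppose an algorithm has $E[\tilde R_\rho]\le\kappa r(\rho)$ for all reservoirs and all $\rho\in D\cap(0,1/2]$. Then (5.1) holds.*

*Proof.* We may assume that $D$ is non-empty, so that $1/2\in D$. Let $\varepsilon(\rho)$ be the power of two in $[\lambda r(\rho)/a,\,2\lambda r(\rho)/a)$. In each reservoir below, the quantile we use is the smallest mean-variance present. Both terms of (A.1) are therefore non-negative.

**Step 1: bounding $\Phi_2$.** Fix $\rho\in D\cap(0,1/2]$, and put $\varepsilon=\varepsilon(\rho)$ and $p=2\rho$. Let type A have base law $\nu_0$, and let type B have law $\nu_0^{\varepsilon/2}$.

Under $Q_0$, at level $1/2$, type A has gap at least $a\varepsilon/40$. Hence

$$E_0[N(T)]\le\frac{40\kappa Tr(1)}{a\varepsilon}\le\frac T{25}.$$

Under $Q_{p,\varepsilon}$, at level $\rho$, type B has gap at least $a\varepsilon/40$. Hence $E[T-N(T)]\le T/25$.

The event $\{N(T)\ge T/2\}$ thus has probability at most $0.08$ under $Q_0$ and at least $0.92$ under $Q_{p,\varepsilon}$. By Pinsker's inequality, the divergence is at least 1. Lemma 4(i) gives

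$$\frac1{p\varepsilon^2}\le\frac{40\kappa Tr(1)}{a\varepsilon}. \tag{A.9}$$

Since $\varepsilon<2\lambda r(\rho)/a$, it follows that $\Phi_2\le160\kappa\lambda Tr(1)\le Tr(1)/2$. In particular, $D$ is bounded away from zero.

**Step 2: discretising $\Phi_1$.** For $k\ge1$ with $2^{-k}\in D$, put $p_k=2^{1-k}$ and $\varepsilon_k=\varepsilon(2^{-k})$. Among the indices with equal $\varepsilon_k$, retain only the largest. Let $\Sigma$ be the sum of $1/(p_k\varepsilon_k^2)$ over the retained indices.

The interval $(2^{-k-1},2^{-k}]$ meets $D$ only if $2^{-k}\in D$, and then it contributes at most $2^k/r(2^{-k})^2$ to $\Phi_1$. This bound for $k=0$ is half the bound for $k=1$. Discarding the other indices loses at most a factor 2. Therefore

$$\Phi_1\le\frac32\sum_{k\ge1:\,2^{-k}\in D}\frac{2^k}{r(2^{-k})^2}\le\frac{24\lambda^2}{a^2}\,\Sigma. \tag{A.10}$$

**Step 3: bounding $\Sigma$.** Put $n=4\kappa Tr(1)/\Gamma^2=4096\kappa a^2Tr(1)$. We claim that $\Sigma\le1092n$.

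If $n>T/2$, sum (A.9) over the retained indices. The $\varepsilon_k$ are distinct powers of two, each at least $\lambda r(1)/a$. So $\Sigma\le80\kappa T/\lambda\le n$.

Now let $n\le T/2$, and take the reservoir that mixes $\nu_0$ and $\nu_1$ equally. If these laws are pulled $N_0$ and $N_1$ times, then

$$\tilde R_{1/2}=\Gamma^2N_0N_1/T^2\ge\Gamma^2\min\{N_0,N_1\}/(2T).$$

Thus $E[\min\{N_0,N_1\}]\le n/2$. By Markov's inequality, one of the two laws is pulled at most $n$ times with probability at least $1/4$. Call that law type A and the other type B. The event $\mathcal E=\{N(T)\le n\}$ then has $Q_0(\mathcal E)\ge1/4$.

Let $\zeta$ be the first $t<T$ with $N(t+1)>n$, or $T$ if there is none. The type of the next arm is $\mathcal F_t$-measurable, so $\zeta$ is a stopping time. Moreover, $N(\zeta)\le n$ and $\mathcal E=\{\zeta=T\}$.

Under $Q_{p_k,\varepsilon_k}$, at level $2^{-k}$, type B has gap at least $\lambda r(2^{-k})/20$. On $\mathcal E$ it receives at least $T/2$ pulls. Hence $Q_{p_k,\varepsilon_k}(\mathcal E)\le40\kappa/\lambda=1/25$. Pinsker's inequality gives $\mathrm{KL}(p_k,\varepsilon_k)\ge1/12$ for every retained $k$. Lemma 4(ii) proves the claim.

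Substituting into (A.10), we get $\Phi_1\le24\cdot1092\cdot4096\,\kappa\lambda^2Tr(1)\le Tr(1)/2$. ∎

**Proof of Theorem 1(b).** Let $c_0=\kappa/2$ and $T_0=(2/\kappa)^6$. Suppose that $T\ge T_0$, that $D\neq\emptyset$, and that $E[R_{\rho,T}]\le c_0r(\rho)$ for all reservoirs and all $\rho\in D\cap(0,1/2]$. We show that (5.1) holds.

Put $x=T^{-1/3}$, so that $T^{-1/2}\le c_0x$. The target equal to $x$ on $[1/2,1]$ and to $a$ elsewhere violates (5.1). By Lemma 5, some reservoir has $E[\tilde R_{1/2}]>2c_0x$. Lemma 1 then gives $r(1)\ge x$.

Hence $T^{-1/2}\le c_0r(\rho)$ for every $\rho$. By Lemma 1, the hypothesis of Lemma 5 holds for $r$, and (5.1) follows. ∎

### A.5 Proof of Corollary 1

Constants here may depend on $\gamma$. For $\rho\in D\cap(0,1/2]$, monotonicity of $r$ gives $\Phi_1\ge1/(2\rho r(\rho)^2)$. Hence $\Phi_2\le2a^3\Phi_1$, and $\Phi\asymp\Phi_1$.

(a) Consider the targets $r=\min\{a,C\varphi T^{-1/3}\}$. When $D$ is non-empty,

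$$\frac{\Phi_1(r)}{Tr(1)}=\frac1{C^3\varphi(1)}\int_D\frac{d\rho}{\rho^2\varphi(\rho)^2}.$$

If (5.2) holds, a large $C$ ensures (5.1) for all $T$. If it fails, the ratio tends to infinity for every fixed $C$, because $D$ increases to $(0,1]$. The two parts of Theorem 1 give the two directions.

(b) By Theorem 2(a), proved below, $R^*(\rho,T)\asymp\min\{1,(\rho T)^{-1/3}\}$ for $\rho\le1/2$. Take the target equal to $\min\{a,L(\rho T)^{-1/3}\}$ for $\rho\le1/2$, where $L$ is a constant multiple of $T^{1/12}$. For large $T$, we have $D=(L^3/(a^3T),1]$. So $\Phi\asymp T/L^3$, while $Tr(1)\asymp LT^{2/3}$. Thus (5.1) holds for a large multiple and fails for a small one. ∎

## B Proof of Theorem 2

### B.1 Levels up to the Median

For $x<a$, consider the target equal to $x$ on $[\rho,1]$ and to $a$ elsewhere. Since regret is non-increasing in the level, this target constrains only level $\rho$. It has

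$$\frac{\Phi}{Tx}=\frac{1-\rho}{\rho Tx^3}+\frac{a^2}{\rho Tx^2}.$$

Let $x_*=\max\{(\rho T)^{-1/3},a(\rho T)^{-1/2}\}$. The ratio exceeds 1 at $x=\min\{a,x_*\}/2$, and it is below 1 at $x=2x_*$. Theorem 1 and the trivial bound $a$ prove part (a).

Part (b) for $\rho\le1/2$ follows once $\rho T\ge a^6$. The bound at the median also gives the upper bound in (b) for $1/2\le\rho\le19/20$.

From now on, $\eta=1-\rho\le1/2$, and $T$ is large in terms of $\gamma$ and $\eta$. By Lemma 1, it suffices to bound pseudo-regret.

### B.2 The Upper Bound above the Median

Let $\mathcal G$ be the event that, in the screening, all average losses and average rewards are within $\omega$ of their expectations, and at most $(1-\rho+\omega)k$ arms are bad. By Hoeffding's inequality, $\Pr(\mathcal G^c)\le(4k+1)e^{-2k\omega^2}=o(T^{-1/3})$, uniformly in $P$.

Let $\ell_{\min}$ be the smallest expected loss among the screened arms. On $\mathcal G$, every screened arm $i$ satisfies

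$$i\in\mathcal S\ \Rightarrow\ \ell_i\le\ell_{\min}+4\omega,\qquad\qquad\ell_i\le\ell_{i_0}\ \Rightarrow\ i\in\mathcal S. \tag{B.1}$$

Now run LocalDuel with $\eta\le1/20$, and bound (A.1) by replacing $\bar\mu$ with the mean of the final arm. The screening and the event $\mathcal G^c$ contribute $o(T^{-1/3})$. We therefore work on $\mathcal G$, where at most $2\eta k$ screened arms are bad.

If $i_0$ is bad, (B.1) puts every good screened arm in $\mathcal S$. So an early commitment is always to a good arm, and adds no positive regret.

**The block.** Suppose the algorithm continues. There are $m\ge0.9/(5\eta)-1\ge1/(8\eta)$ blocks. By (A.2) and (B.1), the average rewards in $\mathcal S$ span at most $1/a+6\omega\le2/a$. Each eligible block therefore has range at most $4/(am)$, and its true means differ by at most $33\eta/a$.

The fractions of bad arms in the blocks sum to at most $1/2$. So the fraction $f$ in the chosen block satisfies $f\le1/2$ and $E[f]\le1/m\le8\eta$.

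**The duels.** Condition on the block. After duel $j$, let $F_j$ be the probability that $c$ is bad, and let $u_j=E[g_c]$. Initially, $F_0=f$ and $u_0\le f$.

Binomial laws are stochastically ordered, so the worse arm wins a duel with probability at most $1/2$. Hence $F_j\le f+F_{j-1}/2$, which gives $F_j\le2f$.

By Hoeffding's inequality, the winner's value of $\ell$ exceeds the smaller of the two by at most $\sup_x xe^{-2^jx^2}\le2^{-j/2}$ in expectation. This matters only if one of the two arms is bad, which has probability at most $3f$. Also, $E[\min\{g_c,g_{c'}\}]\le fu_{j-1}$ before the duel. Therefore

$$u_j\le u_{j-1}/2+3f\,2^{-j/2},$$

and induction gives $u_j\le11f\,2^{-j/2}$.

The duels use at most $16n$ rounds, all on arms with gap at most $4a\omega$. Since $n=a^2(T/\eta)^{2/3}$,

$$E[\tilde R_\rho]\le\frac{16n}T\left(4a\omega+\frac{(33\eta)^2}{a^2}\right)+\frac{88a\eta}{\sqrt n}+o(T^{-1/3})\le\big(C\eta^{4/3}+o(1)\big)T^{-1/3}.$$

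Here $C$ is universal, and the $o(1)$ term is uniform in $P$.

### B.3 The Lower Bound above the Median

Put $m=\lceil1/\eta\rceil\le2/\eta$, $n=\lceil a^2(mT)^{2/3}\rceil\le T/3$ and $\varepsilon=n^{-1/2}\le1/2$. Under $Q_0$, each arm has a uniform type $j\in\{1,\dots,m\}$ and law $\nu_{j/m}$. As before, the types are included in the history. Let $\mathcal E_j$ be the event that at most $n$ pulls have type other than $j$. These events are disjoint.

If none of them occurs, more than $n$ pulls have mean at distance at least $\Gamma/(2m)$ from $\bar\mu$. So if $Q_0(\bigcup_j\mathcal E_j)<1/2$, then

$$E_0[\tilde R_\rho]\ge\frac{\Gamma^2n}{8m^2T}\ge2^{-13}m^{-4/3}T^{-1/3},$$

as required. Assume instead that $Q_0(\bigcup_j\mathcal E_j)\ge1/2$.

By (A.8) and continuity, each type has a perturbed law with mean-variance exactly $v-a\varepsilon/20$. Its density has the form $1+\varepsilon\xi'$, where $\xi'$ depends on the type, is centred, and satisfies $|\xi'|\le1$. Let $Q_j$ perturb every type except $j$. Since $1-1/m\ge\rho$, the perturbed types have gap zero, and type $j$ has gap $a\varepsilon/20$.

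Let $j^*$ be the type pulled most often in the first $3n$ rounds. Define three sums of $\xi'(Z_t)$:

- $V_1$ is over the first $3n$ rounds.
- $V_2$ is over the pulls of type $j^*$ in those rounds.
- $V_3$ is over the first $n$ later pulls of types other than $j^*$, or over all such pulls if there are fewer.

Under $Q_0$, orthogonality of martingale increments gives $E_0[V_1^2]\le3n$ and $E_0[V_3^2]\le n$. Bounding $V_2^2$ by the sum of the corresponding squares over all types gives $E_0[V_2^2]\le3n$. Hence $V=V_1-V_2+V_3$ has $E_0[V^2]\le25n$, and $Q_0(|V|>10\sqrt n)\le1/4$.

On $\mathcal E_j$ we have $j^*=j$, and $V$ is the sum over all pulls of type other than $j$. If also $|V|\le10\sqrt n$, then

$$dQ_j/dQ_0\ge\exp(\varepsilon V-\varepsilon^2n)\ge e^{-11}.$$

Therefore $\sum_jQ_j(\mathcal E_j)\ge e^{-11}/4$. On $\mathcal E_j$, type $j$ receives at least $T/2$ pulls. So for some $j$,

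$$E_j[\tilde R_\rho]\ge\frac{e^{-11}}{4m}\cdot\frac{a\varepsilon}{40}\asymp\eta^{4/3}T^{-1/3}.\qquad∎$$

## C Proof of Theorem 3

### C.1 The Upper Bound

Fix $P$ and $\rho$, and let $\pi_T$ be the probability that the champion chosen by the screening is bad. The event $\mathcal G$ and the implications (B.1) apply at every level. We show that $\pi_T\to0$.

If $P(\ell<q)>0$, then $\ell_{\min}+4\omega\le q$ with probability tending to one. On $\mathcal G$, every shortlisted arm is then good.

Otherwise, $\ell\ge q$ almost surely and $P(\ell=q)\ge\rho$. Use one infinite sequence of arms for all horizons. Its first good arm has a finite index, and each of its finitely many predecessors has $\ell>q$. With probability tending to one, this good arm is screened and all its predecessors have $\ell>q+4\omega$. On $\mathcal G$, (B.1) then makes it the champion.

Apply Lemma 3, using the second entry of the minimum when the champion is good and the first when it is bad:

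$$E[g_o]\le\frac1{8h}+\frac{2K}M+\pi_T\left(\frac2{\rho K}+\frac{h+1}M\right)\le(3\beta+o(1))T^{-1/3}.$$

Exploration lasts $\tau=(2\beta+o(1))T^{2/3}$ rounds, and (A.1) gives $\tilde R_\rho\le(a+1)\tau/T+ag_o$. By Lemma 1, the limit superior in (5.5) is at most $7a\beta=\delta$. ∎

### C.2 The Lower Bound

We use a diagonal construction of the kind familiar from slow-rate results in statistics.

For measurable $f:[0,1]\to[0,1/50]$, let $P_f$ draw a uniform label $u\in[0,1]$ and return the arm $\nu(\Gamma u,s_u-4f(u))$. This arm has mean $1/2+\Gamma u$ and mean-variance $v-f(u)$, and all its masses exceed $1/6$.

Changing $f(u)$ by $\Delta$ changes the arm by $4|\Delta|$ in total variation. The KL divergence is at most the $\chi^2$ divergence, which is at most $144\Delta^2$. By coupling,

$$\big|E_f[R_{\rho,T}]-E_{f'}[R_{\rho,T}]\big|\le(4aT+1)\|f-f'\|_\infty. \tag{C.1}$$

Call $f$ *flat* if it takes finitely many values, $\max f<1/50$, and the maximum is attained on a set of measure greater than $\rho$. For flat $f$, we have $q_\rho=v-\max f$, so no arm has a negative gap.

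Suppose, for a contradiction, that $\limsup_TT^{1/3}E[R_{\rho,T}]\le0$ on every reservoir.

**Lemma 6.** *Under this supposition, let $f$ be flat and $b>0$. For every sufficiently large $T$, there is a flat $f'$ with $\|f'-f\|_\infty\le b$ and $E_{f'}[R_{\rho,T}]\ge2T^{-1/3}$.*

*Proof.* Choose an integer $m$ such that $f$ attains its maximum on a set of measure greater than $\rho+3/m$. Let $u_t$ be the label pulled in round $t$, and let $\bar u$ be the average of these labels. The supposition, Lemma 1 and (A.1) give

$$n:=1+2m^2E_f\sum_t(u_t-\bar u)^2=o(T^{2/3}).$$

With probability at least $1/2$, at most $n$ rounds have $|u_t-\bar u|>1/m$. Split $[0,1]$ into $m$ equal cells. For some cell, the probability that this event occurs and $\bar u$ lies in the cell is at least $1/(2m)$. Widen that cell by $1/m$ on each side to obtain a set $U$ of measure at most $3/m$. The event $\mathcal E$ that at most $n$ pulls have labels outside $U$ then has $\Pr_f(\mathcal E)\ge1/(2m)$.

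Put $\Delta=24mT^{-1/3}$ and $f'=f+\Delta\mathbf 1_{U^c}$. For large $T$, the function $f'$ is flat, lies within $b$ of $f$, and has maximum $\max f+\Delta$.

Stop just before the number of pulls outside $U$ would exceed $n$. The stopped history, with the labels included, determines $\mathcal E$. Its laws under $P_f$ and $P_{f'}$ have divergence at most $144\Delta^2n$, which tends to zero. By Pinsker's inequality, $\Pr_{f'}(\mathcal E)\ge1/(4m)$ for large $T$.

Under $P_{f'}$, every label in $U$ has gap at least $\Delta$. On $\mathcal E$, these labels receive at least $T/2$ pulls. Hence $E_{f'}[\tilde R_\rho]\ge\Delta/(8m)=3T^{-1/3}$, and Lemma 1 finishes the proof. ∎

Start from $f_0=0$ and apply Lemma 6 repeatedly. This gives flat functions $f_k$ and increasing horizons $T_k$ such that, for $k\ge1$,

$$E_{f_k}[R_{\rho,T_k}]\ge2T_k^{-1/3},\qquad\|f_{k+1}-f_k\|_\infty\le\frac{2^{-k}\,T_k^{-1/3}}{4aT_k+1}.$$

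The $f_k$ converge uniformly to a function $f:[0,1]\to[0,1/50]$. By (C.1), $E_f[R_{\rho,T_k}]\ge T_k^{-1/3}$ for every $k\ge1$. The reservoir $P_f$ contradicts the supposition, which proves part (b). ∎
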